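# Multiplying the Approximation Exponent of Gated Sine–ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Feng and Xue showed that one layer of $m$ neurons, each gating between ReLU and the sine, approximates periodic functions of $d$ variables and Lipschitz exponent $\eta$ with error $O(m^{-\eta/d})$. They inferred an advantage over ReLU networks by comparing two upper bounds. Allowing weights of arbitrary size, we prove faster rates and actual separations. 1) For $d\ge3$ and $2\le p<\infty$, placing $L-1$ ReLU layers before a single gated layer reduces the $L^p$ error to $O(m^{-L\eta/d})$, still with $m$ neurons and $O(m)$ parameters. 2) This is optimal up to a logarithm among networks of depth $L$ and width $m$ with at most one sinusoidal neuron on each path. ReLU networks of fixed depth with $O(m)$ parameters cannot beat $(m\log m)^{-\eta/d}$. 3) For their compositional architecture on a tree in which every input passes through at least three blocks, with Lipschitz constituents and $p<\infty$, the error has exact order $m^{-1/(D-1)}$, where $D\ge2$ is the in-degree of the root. This last result puts no restriction on the gates.

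## 1 Introduction

The $ReCB$ unit of [Wu *et al.*, 2022] lets each neuron choose between ReLU and the sine. Their main result bounds the error of one layer of $m$ such units by $O(m^{-\eta/d})$, against $O(m^{-\eta/(d+1)})$ for ReLU. The quotient, roughly $m^{\eta/d^2}$, is presented as the benefit of gating.

However, shallow ReLU networks are now known to attain the exponent $\eta/d$ as well when $p\ge2$ [Yang and Zhou, 2024; Mao *et al.*, 2024]. Theorem 2 below shows that one hidden layer cannot exceed this exponent, whatever its gates.

A polynomial benefit appears when the gated layer receives a suitably encoded input. A sinusoid sees its argument only modulo $2\pi$. The products of weights along the paths of a ReLU network can be rationally independent, although they are built from few weights. Modulo $2\pi$, every *path* can therefore act as a free parameter. **We make three contributions:**

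- For $d\ge3$ and $2\le p<\infty$, one gated layer at depth $L$ multiplies the exponent $\eta/d$ by $L$, on the same function class and with the same order of neurons and parameters (Theorem 1).
- No larger exponent is possible with at most one sinusoidal neuron per path (Theorem 2). Up to logarithms, the gain over ReLU networks of equal depth and parameter count is at least $m^{(L-1)\eta/d}$.
- For the deep architecture of [Wu *et al.*, 2022] on trees as in the abstract, we find the exact order of approximation (Theorems 3 and 4). The exponent depends only on the in-degree of the root.

## 2 Related Work

For ReLU networks with $W$ parameters, the rate $W^{-2\eta/d}$ is attainable, but only at a depth growing with $W$ [Yarotsky, 2018]. At fixed depth the exponent is at most $\eta/d$ in terms of parameters and $2\eta/d$ in terms of width [Bartlett *et al.*, 1998; Siegel, 2023]. For compositional functions with Lipschitz constituents, the bound of [Poggio *et al.*, 2017] is $m^{-1/d_*}$, where $d_*$ is the largest in-degree.

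Deeper networks that apply periodic or exponential activations in several layers can converge faster than any power [Yarotsky and Zhevnerchuk, 2020; Jiao *et al.*, 2021; Zhang *et al.*, 2026]. Those networks lie outside the two classes studied here, and we do not improve their rates. For networks of bounded size with at most one transcendental neuron per path, [Yarotsky, 2023] proved non-universality without a rate. Theorems 1 and 2 find the exponent for the sine–ReLU case at every fixed depth. We know of no earlier sine–ReLU construction attaining $W^{-2\eta/d}$ with two hidden layers.

Several of our tools are borrowed. Encoding grid cells by staircases follows [Shen *et al.*, 2021]. Fitting values by Kronecker's theorem, after an analytic function has made the codes rationally independent, follows [Yarotsky, 2021; Zhang *et al.*, 2022]. The kernel in Section 5.1 is a randomized filtered back-projection, combined with random signs as in [Charikar *et al.*, 2002]. The lower bounds use sign counting as in [Bartlett *et al.*, 1998; Maiorov, 1999; Siegel, 2023]. The exponent $\eta/(D-1)$ also occurs in [Maiorov, 1999], for sums of arbitrary ridge functions.

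## 3 Gating Encoded Patterns

### 3.1 Gated Networks

A gated neuron applies
$$\sigma_z(t)=z\sin t+(1-z)t_+,\qquad z\in[0,1],\quad t_+=\max(t,0).$$
It is *open* if $z\ne0$. A network of depth $L$ and width $m$ has $L$ hidden layers of at most $m$ neurons. Each pre-activation, and the output, is an affine function of the input and of earlier layers. All weights are arbitrary real numbers.

We write $\mathcal N_L(m)$ for the class of such networks in which no directed path of nonzero weights joins two open neurons. It contains every network with a single gated layer. In particular, $\mathcal N_1(m)$ contains the shallow networks of [Wu *et al.*, 2022].

As in their deep architecture, a layer may pass its results to the next through affine combinations of its neurons, which we call *channels*. The *parameters* are the nonzero weights and biases of the neurons, channels and output. Multiplying out the channels gives an ordinary network of the same depth and width.

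Our constructions use thresholds $\mathbf 1[t\ge0]$ and end in a sinusoidal layer. Replace each threshold by the two ReLU neurons $((t+\delta)_+-t_+)/\delta$. For each fixed input, the output is unchanged once $\delta$ is small enough, by induction along the network. It is also bounded by the sum of the absolute output weights. By dominated convergence, the replacement costs arbitrarily little in $L^p$ for $p<\infty$. We therefore use thresholds freely.

### 3.2 Fitting Phases

**Kronecker's theorem.** *If $\gamma_1,\dots,\gamma_n$ are linearly independent over $\mathbb Q$, then $\{(\lambda\gamma_1,\dots,\lambda\gamma_n):\lambda\in\mathbb R\}$ is dense in $(\mathbb R/2\pi\mathbb Z)^n$.*

Consequently, let $Y=\sum_\nu\gamma_\nu B_\nu$, where the functions $B_\nu$ take values in $\{0,1\}$. Then every real linear combination of the $B_\nu$ is, modulo $2\pi$, a uniform limit of functions $\lambda Y$.

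### 3.3 Counting Signs

**Warren's bound** [Warren, 1968; Goldberg and Jerrum, 1995]. *A list of $M$ real polynomials of degree at most $q$ in $n\le M$ variables takes at most $(8eqM/n)^n$ sign vectors in $\{-1,0,1\}^M$.* The weaker bound $(8eqM)^n$ holds for all $n$ and $M$.

**Lemma 1.** *Let $0<\eta\le1$, let $\mathcal F$ be a family of measurable functions on $I=[-\frac12,\frac12]^D$, and let $M=N^D$. Suppose there are at most $2^{M/3}$ vectors*
$$\big(\operatorname{sgn}g(\tau+k/N)\big)_{k\in\{0,\dots,N-1\}^D},\qquad g\in\mathcal F,\quad\tau\in[-\tfrac12,-\tfrac12+\tfrac1N)^D.$$
*Then some $2\pi$-periodic $h$, with $|h|\le\frac12$ and $|h(x)-h(y)|\le|x-y|^\eta$, satisfies $\int_I|h-g|\ge2^{-D-5}N^{-\eta}$ for all $g\in\mathcal F$.*

*Proof.* A Hamming ball of radius $M/8$ contains fewer than $2^{0.55M}$ points of $\{\pm1\}^M$. Hence some $\epsilon\in\{\pm1\}^M$ differs from each listed vector in more than $M/8$ places.

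Divide $I$ into cubes $Q_k$ of side $1/N$. Put $h=\epsilon_kN^{1-\eta}\operatorname{dist}(\cdot,\partial Q_k)$ on $Q_k$, and $h=0$ on the rest of the period cube. Then
$$|h(x)-h(y)|\le\min(N^{1-\eta}|x-y|,N^{-\eta})\le|x-y|^\eta .$$
Let $\tau$ lie in the central subcube of $Q_0$ of side $1/(2N)$. Then $|h-g|\ge N^{-\eta}/4$ at more than $M/8$ of the points $\tau+k/N$. Integrate over $\tau$. ∎

## 4 Theoretical Framework

We state the results here and prove them in Section 5. Constants $c,C>0$ may depend on $d,L,p,\eta$ and the graph, but not on $m$ or the target.

### 4.1 Approximation under One Gated Layer

**Definition 1 (Notation).** Norms $\|\cdot\|_p$ use normalized measure on $[-\pi,\pi]^d$. For $2\pi$-periodic $f$, put
$$\omega(f,\delta)_p=\sup_{|y|\le\delta}\|f(\cdot+y)-f\|_p .$$
For $0<\eta\le1$, let $Lip^\eta_p$ consist of the $f\in L^p$ with $\omega(f,\delta)_p\le\delta^\eta$ for all $\delta$, taken continuous if $p=\infty$. Write
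$$E(\mathcal K,\mathcal N)_p=\sup_{f\in\mathcal K}\inf_{g\in\mathcal N}\|f-g\|_p .$$

**Theorem 1 (Approximation Bound).** *Let $d\ge3$, $L\ge2$ and $2\le p<\infty$. For every periodic $f\in L^p$ and $m\ge1$,*
$$\inf_g\|f-g\|_p\le C\,\omega(f,m^{-L/d})_p .$$
*The infimum is over networks of depth $L$ with at most $m$ neurons in total and at most $Cm$ parameters, whose first $L-1$ layers are ReLU and whose last layer is sinusoidal.*

**Theorem 2 (Lower Bounds).** *Let $d,L\ge1$, $1\le p\le\infty$ and $m,W\ge2$.*

*(a) $E(Lip^\eta_\infty,\mathcal N_L(m))_p\ge c\,(m^L\log m)^{-\eta/d}$.*

*(b) For ReLU networks of depth $L$ with at most $W$ parameters, the corresponding error is at least $c\,(W\log W)^{-\eta/d}$.*

Part (b) is the known bound, included for comparison.

**Corollary 1 (For Lipschitz).** *For $d\ge3$, $L\ge2$, $2\le p<\infty$ and $m\ge2$,*
$$c\,(m^L\log m)^{-\eta/d}\le E(Lip^\eta_p,\mathcal N_L(m))_p\le C\,m^{-L\eta/d}.$$
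*For the class $Lip^\eta_\infty$, the same bounds hold for all $1\le p<\infty$.*

This follows from the two theorems and the monotonicity of $\|\cdot\|_p$ in $p$. Up to logarithms, the gain over ReLU networks with $O(m)$ parameters is at least $m^{(L-1)\eta/d}$. Over fully connected ReLU networks of width $m$ and any fixed depth, it is at least $m^{(L-2)\eta/d}$.

### 4.2 Approximation under Compositional Architectures

**Definition 2 (Compositional Functions [Poggio *et al.*, 2017]).** Let $\mathcal G$ be a directed acyclic graph whose sources are the input coordinates, with a single sink called the root. We call the other nodes, including the root, vertices. A vertex $v$ has in-degree $d_v$. Let $D$ be the in-degree of the root, $d_*=\max_vd_v$, and $H$ the largest number of vertices on a path.

The class $Lip^\eta(\mathcal G)$ consists of the functions obtained by placing a constituent $f_v\in Lip^\eta_\infty$ of $d_v$ variables at each vertex. The class $\mathcal N_{\mathcal G}(m)$ is obtained by placing at each vertex a *block*, that is, a linear combination of $m$ gated neurons. Any of the gates may be open.

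**Theorem 3 (Approximation Bound).** *Suppose $D\ge2$ and every path from a source to the root contains at least three vertices. For $1\le p<\infty$ and $m\ge2$,*
$$E(Lip^\eta(\mathcal G),\mathcal N_{\mathcal G}(m))_p\le C\big(m^{-\eta/(D-1)}+m^{-\eta^H}\big).$$

**Theorem 4 (Lower Bounds).** *Suppose $\mathcal G$ is a tree and $D\ge2$. For $1\le p\le\infty$ and $m\ge2$,*
$$E(Lip^\eta(\mathcal G),\mathcal N_{\mathcal G}(m))_p\ge c\,m^{-\eta/(D-1)}.$$
*If all neurons are ReLU, the error is at least $c\,(m\log m)^{-\eta/d_*}$.*

**Corollary 2 (For Lipschitz).** *Let $\mathcal G$ be a tree satisfying the hypotheses of Theorem 3. Suppose $\eta^{H-1}(D-1)\ge1$, which always holds for $\eta=1$. For $1\le p<\infty$,*
$$E(Lip^\eta(\mathcal G),\mathcal N_{\mathcal G}(m))_p\asymp m^{-\eta/(D-1)}.$$

Since $D-1<d_*$, gating is polynomially better than ReLU on every such tree. With a binary root and $\eta=1$, the rate is $m^{-1}$ however large the other in-degrees are.

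Corollary 2 of [Wu *et al.*, 2022] states the bound $\sum_vO(m^{-2\eta/d_v})$. By Theorem 4, it cannot hold on complete $k$-ary trees with $k\ge3$, because $2/k>1/(k-1)$. On the other hand, the order in our Corollary 2 is better than that stated bound whenever $d_*>2(D-1)$.

## 5 Proofs

### 5.1 Proof of Theorem 1

We rescale the period cube to $[0,1)^d$, which affects only constants.

**Lemma 2.** *Let $d,L,p$ be as in Theorem 1. Let $1\le a\le b$ be integers and $N=ab^{L-1}$. Let $F$ be constant on the cells of the grid of side $1/N$. Then*
$$\inf_g\|F-g\|_p\le C(a/b)^{d/2}\|F\|_p ,$$
*where $g$ ranges over networks with $L-1$ ReLU layers, a final sinusoidal layer, and at most $Cb^d$ neurons and parameters. If $a=1$, the infimum is zero.*

*Proof.* Write the lower corner of the cell containing $x$ as
$$\frac{t_1}{a}+\frac{t_2}{ab}+\dots+\frac{t_L}{ab^{L-1}},$$
with $t_1\in\{0,\dots,a-1\}^d$ and $t_2,\dots,t_L\in\{0,\dots,b-1\}^d$. Write $Q'\sim Q$ if two cells share $t_2,\dots,t_L$. In that case $Q'=Q+j/a$ for an integer vector $j$ with $|j|_\infty<a$. Let $y_Q$ be the centre of $Q$.

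**Step 1: a random kernel.** Fix a bounded, compactly supported $\psi$ with $\psi=1$ on $[-2\sqrt d,2\sqrt d]$ and $\int t^k\psi(t)\,dt=0$ for $0\le k\le d-2$. For example, add to the indicator of that interval a suitable polynomial on a disjoint interval.

Put $r=b^{d-1}$. Choose independently $u_1,\dots,u_r$ uniform on the unit sphere and $\theta_1,\dots,\theta_r$ uniform on $[0,1)$. Define
$$K(x,y)=\frac1r\sum_{i=1}^rX_i,\qquad X_i=\psi\big(\lfloor bu_i\cdot x+\theta_i\rfloor-\theta_i-bu_i\cdot y\big).$$
For $x\in Q$ and $y=y_Q$, the argument of $\psi$ has modulus at most $1+b\sqrt d/(2N)\le2\sqrt d$. Hence
$$K(x,y_Q)=1\qquad(x\in Q).\tag{1}$$

Now fix distinct $x,y$ in the cube and put $\rho=b|x-y|$. Averaging $X_i$ over $\theta_i$ gives $\Psi(bu_i\cdot(x-y))$, where $\Psi(t)=\int_0^1\psi(t-s)\,ds$. The function $\Psi$ is compactly supported and has the same vanishing moments as $\psi$.

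A coordinate of $u_i$ has density $c_d(1-s^2)^{(d-3)/2}$, which is bounded, and smooth on $[-\frac12,\frac12]$. Subtracting its Taylor polynomial of degree $d-2$ gives $|\mathbb EX_i|\le C\rho^{-d}$ for large $\rho$. For bounded $\rho$ this estimate is trivial. Also $|X_i|\le C$ and $\mathbb P(X_i\ne0)\le C/\rho$.

Rosenthal's inequality [Rosenthal, 1970] states that independent centred variables satisfy, for $p\ge2$,
$$\Big(\mathbb E\Big|\sum Z_i\Big|^p\Big)^{1/p}\le C\Big(\sum\mathbb EZ_i^2\Big)^{1/2}+C\Big(\sum\mathbb E|Z_i|^p\Big)^{1/p}.$$
For $Z_i=X_i-\mathbb EX_i$, the right side is at most $C(r/\rho)^{1/2}$, because $r/\rho\ge d^{-1/2}$. Therefore
$$\big(\mathbb E|K(x,y)|^p\big)^{2/p}\le C\big(\rho^{-2d}+(r\rho)^{-1}\big).\tag{2}$$

If $x\in Q$ and $y=y_Q+j/a$ with $j\ne0$, then $\rho\ge b|j|_\infty/(2a)$. So (2) is at most
$$\beta_j=C\Big(\frac{a}{b|j|_\infty}\Big)^{2d}+\frac{Ca}{b^d|j|_\infty},\qquad\text{and}\qquad\beta:=\sum_{0<|j|_\infty<a}\beta_j\le C(a/b)^d.\tag{3}$$

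**Step 2: the approximant.** Take independent random signs $\chi_i(t)$ for $1\le i\le d$ and $0\le t<a$, independent of $K$. Put $\chi(Q)=\prod_i\chi_i(t_{1,i})$. For $x\in Q$ define
$$\widetilde F(x)=\chi(Q)\sum_{Q'\sim Q}\chi(Q')F(Q')K(x,y_{Q'}).$$
By (1), the term $Q'=Q$ equals $F(x)$. If $a=1$ there are no other terms, and $\widetilde F=F$.

The $\chi(Q')$ with $Q'\sim Q$ are distinct monomials of degree $d$ in independent signs. Bonami's inequality [Bonami, 1970] bounds the $L^p$ norm of a linear combination of such monomials by $(p-1)^{d/2}$ times the $\ell^2$ norm of its coefficients. Extend $F$ by zero. Apply this inequality conditionally on $K$, then Minkowski's inequality in $L^{p/2}$, then Hölder's inequality:
$$\mathbb E|\widetilde F(x)-F(x)|^p\le C\Big(\sum_j\beta_jF(x+j/a)^2\Big)^{p/2}\le C\beta^{p/2-1}\sum_j\beta_j|F(x+j/a)|^p .$$
Integrating in $x$ and using (3), we can fix a realization with
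$$\|\widetilde F-F\|_p\le C(a/b)^{d/2}\|F\|_p .$$
It remains to show that $\widetilde F$ is a uniform limit of networks of the stated size, with thresholds allowed.

**Step 3: the ReLU layers.** Let $B_1,\dots,B_n$ be the following functions:

- the constant $1$;
- the thresholds $\mathbf 1[bu_i\cdot x+\theta_i\ge k]$, for $i\le r$ and integers $|k|\le b\sqrt d+1$;
- the thresholds $\mathbf 1[ax_i\ge k]$, for $i\le d$ and $0<k<a$.

Then $n\le Cb^d$. On the cube, their span contains every $K(\cdot,y)$ and every function of a single digit $t_{1,i}$.

Choose numbers $\gamma_\nu$ ($\nu\le n$) and $s_{l,k}$ ($2\le l<L$, $0\le k<b^d$) in $(0,1)$, jointly algebraically independent, with $\sum_\nu\gamma_\nu\le1$. For $l\ge2$ put $c_l=\sum_it_{l,i}b^{i-1}$, and let $\xi_{l,i}$ be the fractional part of $ab^{l-1}x_i$.

Layer 1 computes the $B_\nu$, the coordinates $x_i=(x_i)_+$, and the thresholds of each $x_i$ at the multiples of $1/(ab)$. Since $ab\le b^d$, it has $O(b^d)$ neurons. Its channels are $c_2$, $\xi_2$ and $Y_1=\sum_\nu\gamma_\nu B_\nu$.

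For $2\le l<L$, layer $l$ receives $c_l$, $\xi_l$ and $Y_{l-1}$. It computes $t_{l+1,i}=\lfloor b\xi_{l,i}\rfloor$ by thresholds, which gives $c_{l+1}$ and $\xi_{l+1}=b\xi_l-t_{l+1}$. It also computes $Y_l=s_{l,c_l}Y_{l-1}$, as a linear combination of the $b^d$ expressions
$$\mathbf 1[c_l\ge k]\,Y_{l-1}=(c_l-k+Y_{l-1})_+-(c_l-k)_+ ,\qquad0\le k<b^d.$$
This identity holds because $c_l$ is an integer and $0\le Y_{l-1}\le1$.

Write $\mathbf c=(c_2,\dots,c_{L-1})$ and $s_{\mathbf c}=\prod_ls_{l,c_l}$, an empty product if $L=2$. From layer $L-1$ we take just two channels,
$$Y=s_{\mathbf c(x)}\sum_\nu\gamma_\nu B_\nu(x),\qquad Z=\sum_{i,k}\zeta_{i,k}\mathbf 1[t_{L,i}=k],$$
where the $\zeta_{i,k}$ are rationally independent. Each layer has $O(b^d)$ neurons and $O(1)$ channels, hence $O(b^d)$ parameters.

**Step 4: the sinusoidal layer.** Let $\mathcal V$ be the space of functions $\sum_\nu\varphi_{\mathbf c(x),\nu}B_\nu(x)$, with arbitrary real coefficients $\varphi_{\mathbf c,\nu}$. The numbers $s_{\mathbf c}\gamma_\nu$ are distinct monomials in algebraically independent numbers, so they are rationally independent. By Section 3.2, modulo $2\pi$, multiples of $Y$ approximate every element of $\mathcal V$ uniformly. Likewise, multiples of $Z$ approximate every function $\sum_i\varphi_i(t_{L,i})$.

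For each $j\in\{0,\dots,b-1\}^d$ there is $P_j\in\mathcal V$ with $\widetilde F=\chi P_j$ on $\{t_L=j\}$. Also $\chi=\cos\phi$, where $\phi=\pi\,\#\{i:\chi_i(t_{1,i})=-1\}$ belongs to $\mathcal V$.

For $S\subset\{1,\dots,d\}$ put $n_{j,S}=\#\{i\in S:t_{L,i}\ne j_i\}$. Then $\mathbf 1[t_L=j]=2^{-d}\sum_S(-1)^{n_{j,S}}$. Hence, uniformly on the cube,
$$\widetilde F=\lim_{\varepsilon\to0}\frac1{2^d\varepsilon}\sum_{j,S}\sin\big(\phi+\varepsilon P_j+\pi n_{j,S}\big).$$
For fixed $\varepsilon$, each of these $(2b)^d$ terms is a uniform limit of neurons $\sin(\lambda Y+\mu Z)$. This proves the lemma. ∎

*Proof of Theorem 1.* Let $A_Nf$ be the function given by the averages of $f$ on the grid of side $1/N$. Jensen's inequality gives
$$\|f-A_Nf\|_p^p\le N^d\int_{|y|_\infty\le1/N}\|f(\cdot+y)-f\|_p^p\,dy\le C\omega(f,1/N)_p^p .$$
Here and below we use $\omega(f,s\delta)_p\le(1+s)\omega(f,\delta)_p$.

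Fix $J\ge0$. For $0\le l\le J$ put
$$a_l=2^{J-l},\qquad b_l=2^{J-\lfloor l/(4L)\rfloor},\qquad N_l=a_lb_l^{L-1}.$$
The grids are nested, and
$$A_{N_0}f=A_{N_J}f+\sum_{l<J}F_l,\qquad F_l=A_{N_l}f-A_{N_{l+1}}f .$$
Write $\omega_0=\omega(f,1/N_0)_p$. Since $N_0/N_{l+1}\le C2^{5l/4}$, we have $\|F_l\|_p\le C2^{5l/4}\omega_0$. Since $d\ge3$ and $L\ge2$, we have $(a_l/b_l)^{d/2}\le2^{-21l/16}$.

Lemma 2 therefore approximates $F_l$ with infimal error at most $C2^{-l/16}\omega_0$. It approximates $A_{N_J}f$ arbitrarily well, because $a_J=1$. Run these networks in parallel and add their outputs. The total error is at most $C\omega_0$, and the total size is at most $C\sum_lb_l^d\le C_12^{Jd}$.

Choose the largest $J$ with $C_12^{Jd}\le m$. Then $N_0=2^{JL}\ge cm^{L/d}$, as required. If $m<C_1$, use the constant $A_1f$. ∎

### 5.2 Proof of Theorem 2

We count the sign vectors in Lemma 1, in dimension $d$.

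(a) Absorb $\tau$ and $1/N$ into the weights and biases, so that the inputs are the integer vectors $k\in\{0,\dots,N-1\}^d$. There are at most $Cm^{\min(L,2)}$ weights, biases and gates. Fix which neurons are open and which connections are present. This leaves at most $2^{Cm^L}$ cases.

All ancestors of an open neuron are ReLU neurons. Its pre-activation at $k$ is therefore
$$\sum_Pn_P(k)\,w_P .$$
Here $P$ runs over the paths that end at this neuron and begin at an input coordinate or a bias, and $w_P$ is the product of the weights on $P$, including the initial bias if there is one. The integer $n_P(k)$ is zero if some ReLU on $P$ is inactive at $k$. Otherwise it is $k_i$ or $1$, according to where $P$ begins. Each open neuron has at most $Cm^{L-1}$ such paths.

Introduce variables $U_P,V_P$ for $\cos w_P,\sin w_P$. The sine of the pre-activation equals
$$\operatorname{Im}\prod_P(U_P+\mathrm iV_P)^{n_P(k)}.\tag{4}$$
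Use (4) in place of each sine, and treat all weights, biases, gates and $U_P,V_P$ as free variables. This can only increase the number of sign vectors. There are $n\le Cm^L$ variables.

Suppose the signs of all pre-activations before layer $l$ are fixed at all $M=N^d$ inputs. Then the exponents in (4) are fixed for those layers. So the at most $mM$ pre-activations of layer $l$ are fixed polynomials of degree $q\le CNm^{L-1}$. By Warren's bound they take at most $(8eqmM)^n$ sign vectors.

Apply this to each layer and to the output. The logarithm of the total count is at most $Cm^L\log(2mN)$. For $N=\lceil A(m^L\log m)^{1/d}\rceil$ with a large constant $A$, the count is at most $2^{M/3}$. Lemma 1 and $\|\cdot\|_p\ge\|\cdot\|_1$ prove (a).

(b) Count channels as identity neurons. There are at most $e^{CW\log W}$ architectures. For each, the same induction applies with $W+d$ variables, including $\tau$, and polynomials of bounded degree. The logarithm of the count is at most $CW\log(2WN)$. Take $N=\lceil A(W\log W)^{1/d}\rceil$. ∎

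### 5.3 Proof of Theorem 3

Divide each input interval into $n\asymp m$ equal parts, with $2d_*(n-1)+1\le m$. The *cell of a vertex* $v$ is the tuple of interval indices of the sources that reach $v$. Let $v_1,\dots,v_D$ be the predecessors of the root. By hypothesis they are vertices, and none of them receives a source directly.

We choose the non-root blocks in topological order, so that each output is an injective function of the cell of its vertex. At $v$, compute the interval index of each source input by $n-1$ thresholds. These indices and the other inputs of $v$ together encode its cell. There are finitely many cells, so some affine combination $y$ of these quantities takes distinct positive values $y_1,\dots,y_K$ on them. One ReLU with a large bias supplies the part of $y$ that involves the other inputs. If $v$ is none of the $v_i$, output $y$.

If $v=v_i$, then $y$ is affine in the inputs of $v$, and we output the single neuron $\sin(\alpha y)$. For each nonzero integer vector $(e_k)$, the entire function $\alpha\mapsto\sum_ke_k\sin(\alpha y_k)$ is not identically zero, so it has countably many zeros. Hence some real $\alpha$ makes the values $\sin(\alpha y_k)$ rationally independent, and in particular distinct.

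Apply Kronecker's theorem separately to each incoming weight of a root neuron. It shows that one such neuron approximates uniformly any function
$$\cos\Big(\sum_{i=1}^D\varphi_i(\text{cell of }v_i)\Big).\tag{5}$$

Write $f=h(g_1,\dots,g_D)$, where $h$ is the root constituent, and write $y=(y',y_D)$ for the argument of $h$. Convolve $h$ in $y'$ with a product of Jackson kernels. These are nonnegative trigonometric polynomials of degree at most $N$, with mass one and first absolute moment $O(1/(N+1))$. We obtain a real function
$$T(y)=\sum_{k\in\mathbb Z^{D-1},\,|k|_\infty\le N}c_k(y_D)e^{\mathrm ik\cdot y'},\qquad\|h-T\|_\infty\le C(N+1)^{-\eta}.$$
Choose $A>\max_k\|c_k\|_\infty$. Then $c_k=A(e^{\mathrm i\alpha_k}+e^{\mathrm i\alpha_k'})$ for some real functions $\alpha_k,\alpha_k'$. Taking real parts gives
$$T(y)=A\sum_k\big[\cos(k\cdot y'+\alpha_k(y_D))+\cos(k\cdot y'+\alpha'_k(y_D))\big].$$

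Let $\bar x$ be the centre of the grid cell containing $x$, and substitute $y_i=g_i(\bar x)$. This value depends only on the cell of $v_i$, so every term has the form (5). Take the largest $N\ge0$ with $2(2N+1)^{D-1}\le m$. The network then approximates $f(\bar x)$ within $Cm^{-\eta/(D-1)}$.

Finally, composing the constituents' moduli along the graph gives $|f(x)-f(\bar x)|\le Cn^{-\eta^H}$. Replace the thresholds as in Section 3.1. ∎

### 5.4 Proof of Theorem 4

Let $\mathcal F$ consist of all functions on $[-\frac12,\frac12]^D$ of the form
$$\sum_{j=1}^ma_j\,\sigma_{z_j}\Big(\sum_{i=1}^Dw_{ji}G_i(x_i)+b_j\Big),$$
with arbitrary measurable $G_i$. We count their sign vectors on a grid with $M=N^D$ points, where $N=\lceil Am^{1/(D-1)}\rceil$ and $A$ is a large constant.

The $mM$ pre-activations are quadratic polynomials in $O(m+N)$ variables, namely the weights, the biases and the $DN$ sampled values of the $G_i$. The logarithm of their number of sign vectors is at most
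$$C(m+N)\log(2mM)\le CN^{D-1}\log N .$$
So there are at most $2^{M/6}$ of them when $A$ is large.

Fix one such vector. For each $j$, $i$ and sampled $x_i$, introduce free variables for the cosine and sine of $w_{ji}G_i(x_i)$, adding $b_j$ to the angle when $i=1$. The $M$ outputs become polynomials of degree at most $D+2$ in $n=C_0mN$ variables, for a constant $C_0$. Since $M/n\ge A^{D-1}/C_0$, Warren's bound gives
$$\big(8e(D+2)M/n\big)^n\le2^{M/6}$$
sign vectors when $A$ is large. Lemma 1 now provides $h\in Lip^\eta_\infty$ at $L^1$ distance at least $cm^{-\eta/(D-1)}$ from $\mathcal F$.

Let $\iota$ be a $2\pi$-periodic, 1-Lipschitz function with values in $[-\frac12,\frac12]$ that is the identity on this interval. Then $\iota\in Lip^\eta_\infty$. Choose one source in each of the $D$ branches at the root. Pass it to the root by placing $\iota$ at the vertices along its path. Put $h$ at the root and zero at all remaining vertices.

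The resulting $f\in Lip^\eta(\mathcal G)$ equals $h$ when the chosen coordinates lie in $[-\frac12,\frac12]^D$. For any fixed values of the other coordinates, every network in $\mathcal N_{\mathcal G}(m)$ restricts to an element of $\mathcal F$, because $\mathcal G$ is a tree. Integrating over those coordinates proves the first bound.

For the ReLU bound, choose a vertex of in-degree $d_*$ and one source in each of its branches. The restrictions of the networks to these coordinates have bounded depth and $O(m)$ parameters, counting the frozen coordinates. The count in Theorem 2(b), in dimension $d_*$, gives an $h$ with $|h|\le\frac12$ at distance at least $c(m\log m)^{-\eta/d_*}$ from all of them. Place $h$ at that vertex. Use $\iota$ to bring the chosen sources to it and to pass its value to the root, and integrate as before. ∎

## 6 Conclusion

For $d\ge3$ and $2\le p<\infty$, a single gated layer at depth $L$ has optimal approximation exponent $L\eta/d$, and $O(m)$ parameters suffice to attain it. On the trees of Corollary 2, freely gated networks have exact order $m^{-\eta/(D-1)}$. Both results give polynomial separations from ReLU networks.

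The constructions use weights of uncontrolled size, make no claim about training, and do not cover the uniform norm. The logarithmic gap in Corollary 1 remains open.

## References

[Bartlett *et al.*, 1998] P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

[Bonami, 1970] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 20, 1970.

[Charikar *et al.*, 2002] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[Goldberg and Jerrum, 1995] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Jiao *et al.*, 2021] Y. Jiao, Y. Lai, X. Lu, F. Wang, J. Z. Yang, and Y. Yang. Deep neural networks with ReLU-sine-exponential activations break curse of dimensionality in approximation on Hölder class. arXiv:2103.00542.

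[Maiorov, 1999] V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory*, 99, 1999.

[Mao *et al.*, 2024] T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

[Poggio *et al.*, 2017] T. Poggio, H. Mhaskar, L. Rosasco, B. Miranda, and Q. Liao. Why and when can deep-but not shallow-networks avoid the curse of dimensionality: a review. *Int. J. Autom. Comput.*, 14, 2017.

[Rosenthal, 1970] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.

[Shen *et al.*, 2021] Z. Shen, H. Yang, and S. Zhang. Neural network approximation: three hidden layers are enough. *Neural Networks*, 141, 2021.

[Siegel, 2023] J. W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 24, 2023.

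[Warren, 1968] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

[Wu *et al.*, 2022] Z.-F. Wu, Y.-N. Feng, and H. Xue. Automatically gating multi-frequency patterns through rectified continuous Bernoulli units with theoretical principles. In *IJCAI*, 2022.

[Yang and Zhou, 2024] Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. *Constr. Approx.*, 2024.

[Yarotsky, 2018] D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In *COLT*, 2018.

[Yarotsky, 2021] D. Yarotsky. Elementary superexpressive activations. In *ICML*, 2021.

[Yarotsky, 2023] D. Yarotsky. Structure of universal formulas. In *NeurIPS*, 2023.

[Yarotsky and Zhevnerchuk, 2020] D. Yarotsky and A. Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In *NeurIPS*, 2020.

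[Zhang *et al.*, 2022] S. Zhang, Z. Shen, and H. Yang. Deep network approximation: achieving arbitrary accuracy with fixed number of neurons. *JMLR*, 23, 2022.

[Zhang *et al.*, 2026] S. Zhang, Z. Shen, and Y. Xu. Layer-wise geometric approximation rates for deep networks. arXiv:2604.20219.
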